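\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\fsc}{\forall^{\mathrm{sc}}}
\newcommand{\SL}{\mathrm{MSO}[\exists,\fsc]}
\newcommand{\GJ}{\mathcal{J}}
\newcommand{\GL}{\mathcal{L}}
\newcommand{\GR}{\mathcal{R}}
\newcommand{\GH}{\mathcal{H}}

\begin{document}

\title{Automata on Countable Linear Orderings:\\ Definability and
  Universal Second-Order Quantification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Automata on Countable Linear Orderings}
\institute{}

\maketitle

\begin{abstract}
  Automata on linear orderings cannot be complemented once dense
  orderings are allowed, and they accept only some of the languages
  definable in monadic second-order logic (MSO). We determine which
  ones, for words indexed by countable orderings. An MSO-definable
  language is accepted by an automaton iff its algebra satisfies one
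  family of inequalities, and this is decidable. Automata turn out to
  have exactly the power of MSO formulas in negation normal form whose
  universal set quantifiers range over scattered sets. No further
  quantifier can be added: universal quantification over the sets
  with order type in a given class preserves acceptance by automata
  iff this class is MSO-definable and consists of scattered
  orderings. We also characterize the automata that can be
  complemented, and show how to decide whether two MSO-definable
  languages of countable words can be separated by an automaton.
\end{abstract}

\section{Introduction}

Since the work of B\"uchi~\cite{Buchi62}, a standard way of deciding a
logical theory is to translate each formula into an automaton that
accepts its models. Over the natural numbers, this works for all of
monadic second-order logic (MSO). Existential quantifiers become
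projections, and universal ones are handled by complementation.

Bruy\`ere and Carton~\cite{BC07} extended finite automata to words
indexed by arbitrary linear orderings. The languages that these
automata accept are called \emph{rational}, and they obey a Kleene
theorem~\cite{BeC06}. Over countable \emph{scattered} orderings, i.e.,
those containing no copy of $\mathbb{Q}$, the automata can be
complemented~\cite{RC05} and are equivalent to MSO~\cite{BBCR10}. Both
properties are lost over all countable orderings. Every first-order
definable language is still rational~\cite{Cristau09}, and every
rational language is MSO-definable, but an automaton can check that a
word is not scattered and none can check that it
is~\cite{BBCR10}. Carton, Colcombet and Puppis~\cite{CCP18} captured
the whole of MSO over countable words with finite algebras, and
Colcombet and Sreejith~\cite{CS15,CS25} used these algebras to
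characterize several fragments of MSO that are closed under
negation. To our knowledge, neither a logical nor a decidable
characterization of the rational languages has been given.

This matters for decision procedures. Boigelot, Fontaine and
Vergain~\cite{BFV23} propose to apply universal first-order
quantifiers directly to automata over $\mathbb{N}$, so as to avoid
complementation. They name two further goals, which are to treat
automata on linear orderings and to treat second-order
quantifiers. On linear orderings, one first has to know which
universal quantifiers can be applied to automata at all, and which
formulas have an equivalent automaton.

We answer these questions for countable orderings, with the following
results.
\begin{itemize}
\item An MSO-definable language is rational iff its algebra satisfies
  a family of \emph{shuffle inequalities}. One can therefore decide
  whether an MSO sentence has an equivalent automaton, and build one
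  if so (Theorem~\ref{thm:main}).
\item Rational languages are closed under universal quantification
  over scattered sets. They are exactly the languages defined by
  formulas in negation normal form with arbitrary existential set
  quantifiers and universal quantifiers over scattered sets, nested in
  any order (Theorems~\ref{thm:forall} and~\ref{thm:logic}).
\item Universal quantification over the sets whose order type lies in
  a class $\mathcal C$ preserves rationality iff $\mathcal C$ is an
  MSO-definable class of scattered orderings
  (Theorem~\ref{thm:dichotomy}).
\item A language and its complement are both rational iff the language
  is definable with quantifiers over finite sets and cuts
  (Theorem~\ref{thm:complement}).
\item It is decidable whether some rational language contains one
  given MSO-definable language and is disjoint from another
  (Theorem~\ref{thm:separation}).
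\end{itemize}
These results have a precedent on infinite trees, where Rabin showed
that B\"uchi automata are closed under universal quantification over
finite sets, and that a language and its complement are both accepted
by such automata iff they are weakly definable~\cite{Rabin70}.

The proofs use the algebras of~\cite{CCP18} and the known scattered
case. Our inequalities are one-sided relatives of the equations
of~\cite{CS15}. The main tool is a decomposition of bounded depth, in
the tradition of factorization forests~\cite{Simon90,Colcombet10}. An
automaton cannot check that such a decomposition computes the right
value, but it can check enough to guarantee that any error goes in a
harmless direction.

\section{Basic Notions}

\subsection{Words and Logic}

All orderings that index words are finite or countably infinite. A
\emph{word} over a finite alphabet $\Sigma$ is a map from a non-empty
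linear ordering, its \emph{domain}, to $\Sigma$, taken up to
isomorphism. The set of words is $\Sigma^\oplus$, and a
\emph{language} is a subset of it. An \emph{interval} is a non-empty
convex set of positions, and a \emph{factor} is the restriction of a
word to an interval. We write $\prod_{i\in I}w_i$ for concatenation
along an ordering $I$, and $w^\omega$, $w^{\omega^*}$, $w^\zeta$ for
the concatenation of copies of $w$ along $\mathbb N$, $-\mathbb N$,
$\mathbb Z$. The \emph{shuffle} $P^\eta$ of a non-empty set $P$ of
letters is the unique word over $P$ with domain $\mathbb Q$ in which
every letter of $P$ occurs densely. Replacing letters by words defines
$\{w_1,\dots,w_r\}^\eta$.

A \emph{cut} is a partition of the domain into a lower and an upper
part, either of which may be empty. The cuts form a complete
ordering. A cut is a \emph{gap} if both parts are non-empty, the lower
part has no maximum and the upper part has no minimum. A set of
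positions is \emph{scattered} if it contains no copy of $\mathbb Q$. A
scattered sum of scattered orderings is scattered. A word without gaps
has countably many cuts, and is therefore scattered. We also use the
following observation.
\begin{itemize}
\item[(S)] If a scattered set $Z$ meets every interval that contains
  infinitely many points of $Y$, then $Y$ is scattered.
\end{itemize}
Indeed, a copy of $\mathbb Q$ in $Y$ splits into a $\mathbb Q$-indexed
family of infinite sets with disjoint convex hulls, and each hull
would contain a point of $Z$.

MSO formulas are built from the atoms $x<y$, $x=y$, $X(x)$ and $a(x)$
for $a\in\Sigma$, using Boolean connectives and quantifiers over
positions and sets of positions. The logic $\SL$ is the fragment
\[
\varphi ::= \theta \mid \neg\theta \mid \varphi\wedge\varphi \mid
\varphi\vee\varphi \mid \exists x\,\varphi \mid \forall x\,\varphi \mid
\exists X\,\varphi \mid \fsc X\,\varphi ,
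\]
where $\theta$ is an atom, $\exists X$ ranges over all sets, and
$\fsc X$ ranges over scattered sets, including the empty one. Up to
equivalence, it contains every formula without set quantifiers.

Free variables are encoded by additional $\{0,1\}$-components of the
letters, with positions treated as singletons. We write $(w,X)$ for
the word over $\Sigma\times\{0,1\}$ that encodes $w$ and the set $X$.

\subsection{Automata}

An \emph{automaton}~\cite{BC07} has a finite set $Q$ of states, sets
of initial and final states, \emph{successor transitions}
$p\xrightarrow{a}q$, and \emph{limit transitions} $C\to q$ and
$q\to C$, where $\emptyset\neq C\subseteq Q$. Let $\rho$ map the cuts
of a word to $Q$. The \emph{left limit set} of $\rho$ at a cut $c$
consists of the states occurring arbitrarily close to $c$ on its left,
and the right limit set is defined symmetrically. The map $\rho$ is a
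\emph{path} if
\begin{itemize}
\item $\rho(c)\xrightarrow{a}\rho(d)$ whenever the cuts $c<d$ are
  separated by a single position, labeled by $a$,
\item $C\to\rho(c)$ whenever $c$ is not the first cut, has no
  predecessor, and has the left limit set $C$, and
\item $\rho(c)\to C$ whenever $c$ is not the last cut, has no
  successor, and has the right limit set $C$.
\end{itemize}
The \emph{content} of a path is the set of all the states that it
uses. Its \emph{profile} consists of its first state, its content and
its last state. A word is \emph{accepted} if it carries a path from an
initial to a final state. A language is \emph{rational} if it is the
set of (countable) words accepted by an automaton.

We rely on the following known results.
\begin{itemize}
\item[(K1)] Every rational language is effectively
  MSO-definable~\cite{BBCR10}.
\item[(K2)] For every MSO sentence, one can compute an automaton that
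  accepts a scattered word iff this word satisfies the
  sentence~\cite{RC05,BBCR10}.
\end{itemize}
Profiles play the same role as they do for infinite words; see,
e.g.,~\cite{BrC26}.

\begin{lemma}\label{lem:replace}
Consider a path on $\prod_{i\in I}u_i$. Suppose that each word $v_i$
carries a path with the same profile as the part of this path on
$u_i$. Then $\prod_{i\in I}v_i$ carries a path with the same profile
as the whole path.
\end{lemma}
\begin{proof}
Keep the states at the cuts that come from cuts of $I$, and use the
new paths inside the $v_i$. Let $c$ be a cut of $I$ other than the
first. If $c$ immediately follows some $i\in I$, the condition on its
left is ensured by the path on $v_i$. Otherwise, its left limit set
depends only on the states at the cuts of $I$ and on the contents of
the paths on the factors, which are unchanged. The right side is
symmetric. \qed
\end{proof}

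\subsection{Operations over Automata}

Rational languages are effectively closed under union, intersection,
and removal or addition of a component of the alphabet, by the usual
constructions. In a product automaton, a limit transition is allowed
when both of its projections are.

Let $K\subseteq\Gamma^\oplus$, and let
$K_\gamma\subseteq\Sigma^\oplus$ for each $\gamma\in\Gamma$. The
\emph{substitution} of the $K_\gamma$ into $K$ is the set of words
$\prod_i w_i$ such that some $v\in K$ satisfies $w_i\in K_{v(i)}$ at
each of its positions $i$.

\begin{lemma}\label{lem:subst}
The rational languages and the $\SL$-definable languages are both
effectively closed under substitution.
\end{lemma}
\begin{proof}
Let $\mathcal B$ accept $K$, and call its states \emph{outer}. By
adding two states, we may assume that the automaton for $K_\gamma$ has
one initial state, without incoming transitions, and one final state,
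without outgoing transitions, and that neither occurs in a limit
set. Replace each transition $p\xrightarrow{\gamma}q$ of $\mathcal B$
by a fresh copy of this automaton, identifying its initial state with
$p$ and its final state with $q$. For each limit transition of
$\mathcal B$ with set $C$, allow the same transition with every set
whose outer states are exactly those of $C$.

Every word of the substitution is accepted, by concatenating
paths. Conversely, take an accepting path, and let $D$ be the set of
cuts labeled by outer states. A limit set containing an outer state
only appears in transitions from or to outer states, so $D$ is closed
under suprema and infima. Each position thus lies between two
consecutive elements of $D$. Strictly between two such elements, the
current copy changes neither along a successor transition nor near a
limit cut. Since the ordering of cuts is complete, it does not change
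at all. The corresponding factor therefore belongs to the language
$K_\gamma$ of one copy, and the restriction of the path to $D$ is an
accepting path of $\mathcal B$ on the word formed by these letters
$\gamma$.

For the logic, note first that every countable ordering has a
$2$-coloring in which all monochromatic intervals are singletons. To
obtain one, group the points that are at finite distance from each
other, and color alternately each group that has at least two
points. An interval $[x,y]$ with $x<y$ and without consecutive points
still contains infinitely many uncolored points. Enumerate these
intervals, and give different colors to two fresh points of each.
Color the remaining points arbitrarily.

Apply this to the ordering of the blocks of a partition into
intervals. We get a set $X$ such that the blocks are the maximal
intervals contained in $X$ or disjoint from $X$. The required sentence
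guesses $X$ and disjoint sets $Y_\gamma$ whose union has exactly one
point in each block. It states that this union, labeled according to
the $Y_\gamma$, belongs to $K$, and that the block of every
$y\in Y_\gamma$ belongs to $K_\gamma$. This only requires relativizing
the first-order quantifiers of the given sentences to first-order
definable sets, which stays within $\SL$. \qed
\end{proof}

\subsection{Algebras}

An \emph{algebra} (a $\oplus$-semigroup in~\cite{CCP18}) is a set $M$
with a \emph{product} $\pi:M^\oplus\to M$ such that $\pi(m)=m$ for
$m\in M$, and $\pi(\prod_i u_i)=\pi(\prod_i\pi(u_i))$. In calculations,
$xy$, $x^\omega$, $x^{\omega^*}$, $x^\zeta$ and $P^\eta$ stand for the
products of the corresponding words. For instance,
$(xy)^\omega=x(yx)^\omega$ and $(xy)^\zeta=(yx)^\zeta$. A language is
\emph{recognized} by a morphism $h:\Sigma^\oplus\to M$ if it equals
$h^{-1}(F)$ for some $F\subseteq M$. We use the following results
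from~\cite{CCP18}; the decidability statement goes back
to~\cite{Rabin69,Shelah75}.
\begin{itemize}
\item[(K3)] A finite algebra is determined by the tables of its four
  operations $xy$, $x^\omega$, $x^{\omega^*}$, $P^\eta$. A language is
  MSO-definable iff it is recognized by a morphism to a finite
  algebra, effectively in both directions. Satisfiability of MSO over
  countable words is decidable.
\item[(K4)] Every non-empty MSO-definable language contains a word
  built from letters by finitely many applications of the four
  operations. In particular, the subalgebra generated by a subset of a
  finite algebra is its closure under these operations.
\end{itemize}

A preorder on $M$ is \emph{compatible} if $\pi(u)\le\pi(v)$ whenever
$u$ and $v$ have the same domain and $u(i)\le v(i)$ for all $i$. For
$M$ finite and $F\subseteq M$, let $x\le_F y$ mean that
\[
\pi(c[x])\in F \;\Rightarrow\; \pi(c[y])\in F
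\qquad\text{for all words $c$ over $M\cup\{\Box\}$},
\]
where $c[x]$ is obtained by replacing every occurrence of $\Box$ by
$x$. The set $F$ is upward closed for $\le_F$. This preorder is
compatible, since there are finitely many pairs $(u(i),v(i))$ and
their occurrences can be replaced one pair at a time.

We use Green's relations $\GJ,\GL,\GR,\GH$ for the binary product,
with these standard facts about finite semigroups~\cite{Pin}. If
$xy\,\GJ\,x$ then $xy\,\GR\,x$, and dually. Two $\GJ$-equivalent
idempotents can be written $ab$ and $ba$. If $x$, $y$ and $xy$ are
$\GJ$-equivalent, then some idempotent is $\GL$-equivalent to $x$ and
$\GR$-equivalent to $y$. The $\GH$-class of an idempotent is a group.

Following~\cite{CS15}, an element $g$ is a \emph{scattered idempotent}
if $g^\omega=g^{\omega^*}=g$. This implies $gg=g$ and $g^\zeta=g$.
Arguments like the next one are familiar from~\cite{RC05,CCP18,CS15}.

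\begin{lemma}\label{lem:green}
Let $T$ be a subset of a finite algebra that is closed under $xy$,
$x^\omega$ and $x^{\omega^*}$. Let $J$ be a $\GJ$-class of the
semigroup $T$ containing idempotents $e,f$ such that
$e^\omega f^{\omega^*}\in J$. Then $J$ contains exactly one scattered
idempotent $g$. Moreover, $gTg\cap J=\{g\}$, and every idempotent
$d\in J$ satisfies $d^\omega g=d^\omega$ and
$gd^{\omega^*}=d^{\omega^*}$.
\end{lemma}
\begin{proof}
Since $(ab)^\omega=a(ba)^\omega$, the elements $d^\omega$ for
idempotents $d\in J$ are all $\GL$-equivalent. Dually, the
$d^{\omega^*}$ are all $\GR$-equivalent. Both $e^\omega$ and
$f^{\omega^*}$ lie in $J$, and so does their product. Hence there is
an idempotent $g\in J$ that is $\GL$-equivalent to every $d^\omega$
and $\GR$-equivalent to every $d^{\omega^*}$. This gives the last two
equalities.

Let $H$ be the $\GH$-class of $g$. It contains $g^\omega=gg^\omega$,
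and similarly $g^{\omega^*}$. Each $x\in H$ has a finite power equal
to $g$, so $x^\omega=g^\omega$ and $xg^\omega=g^\omega$. As $H$ is a
group, $x=g$. Thus $H=\{g\}$, the idempotent $g$ is scattered, and
$gTg\cap J\subseteq H$. Finally, a scattered idempotent $d\in J$
satisfies $d=dg=gd$, whence $d=gdg=g$. \qed
\end{proof}

The hypothesis holds whenever $J$ contains a scattered idempotent. It
also holds when $J$ is the minimal ideal of $T$, and in that case
$gTg=\{g\}$.

\section{Deciding Rationality}
\label{sec:rationality}

\subsection{Principles}

An automaton reading a deeply nested scattered word must use the same
limit set at two successive levels of nesting. The transitions that it
uses there also allow it to read a dense arrangement of the same
factors. Hence, in a rational language, certain scattered products can
always be replaced by shuffles. We show that this is the only
restriction on the power of automata.

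\subsection{A Criterion for Rationality}

Let $M$ be a finite algebra. For a scattered idempotent $g$, put
\[
K_g=\{k\in M\mid gkg=g\}.
\]
A \emph{critical pair} $(g,P)$ consists of a scattered idempotent $g$
and a set $P\subseteq K_g$ containing at least one element $k$ with
$kgk=k$. The set $P$ need not contain $g$. A preorder on $M$ is
\emph{admissible} if it is compatible and satisfies the \emph{shuffle
inequalities}
\[
g\le P^\eta\qquad\text{for every critical pair $(g,P)$.}
\]

\begin{theorem}\label{thm:main}
Let $h:\Sigma^\oplus\to M$ be a morphism onto a finite algebra, and
let $F\subseteq M$. The language $h^{-1}(F)$ is rational iff $\le_F$
is admissible. Given an MSO sentence, one can decide whether its
countable models form a rational language, and if so compute an
automaton accepting them.
\end{theorem}

We describe the construction first, and prove the theorem in
Section~\ref{sec:correctness}.

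\subsection{Construction}

Let $g$ be a scattered idempotent. A word over $K_g$ is
\emph{$g$-linked} if
\begin{itemize}
\item[(L1)] any two consecutive letters $k,l$ satisfy $kg=k$ or
  $gl=l$, and
\item[(L2)] every infinite factor contains a letter $k$ with $kgk=k$.
\end{itemize}
A $g$-linked word is a \emph{$g$-bridge} if its first letter $k$, when
there is one, satisfies $gk=k$, and its last letter $l$, when there is
one, satisfies $lg=l$. The product of a $g$-bridge need not be $g$,
but the automaton will treat it as if it were.

We give the construction one parameter, for use in
Section~\ref{sec:separation}. A \emph{jump} maps each scattered
idempotent $g$ to an element $g^\sharp\in M$ such that $g^\sharp=g$ or
$g^\sharp<_\GJ g$. Theorem~\ref{thm:main} only needs the
\emph{trivial} jump $g^\sharp=g$. For $m\in M$, the language
$B_m\subseteq M^\oplus$ consists of
\begin{itemize}
\item the words without gaps that have the product $m$,
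\item the shuffles of sets of letters that have the product $m$, and
\item the $g$-bridges, for all scattered idempotents $g$ with
  $g^\sharp=m$.
\end{itemize}
A word $w$ \emph{reduces} to $v$ in one step if $w=\prod_i w_i$, where
$i$ ranges over the positions of $v$ and $w_i\in B_{v(i)}$. We then
say that $w_i$ is \emph{contracted} to $v(i)$. Since $m\in B_m$, a
step can leave any letter unchanged. A sequence of steps is
\emph{exact} if every factor contracted as a $g$-bridge has the
product $g$. Let $R_m$ be the set of words that reduce to the letter
$m$ in $5|M|$ steps, exact or not.

\begin{lemma}\label{lem:basic}
For every jump, the languages $R_m$ are effectively rational and
effectively $\SL$-definable.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:subst}, it suffices to treat the three kinds of
words in $B_m$.

The words without gaps are accepted by the automaton with states $0$
and $1$, both final, with the initial state $1$, and with all
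transitions of the forms $p\xrightarrow{a}1$, $C\to0$ and $1\to C$.
These words are scattered, so their product can be checked by (K3) and
(K2). In the logic, a gap is witnessed by an increasing and a
decreasing sequence that converge to it, so the absence of gaps is
expressed with two quantifiers $\fsc$. On words without gaps, $\fsc$
is the ordinary universal set quantifier, and (K3) applies again.

The shuffle of $P$ is first-order definable. It is accepted by an
automaton whose set of states is $Q=\{s\}\cup\{p_k,q_k\mid k\in P\}$,
where $s$ is initial and final. The transitions are
$p_k\xrightarrow{k}q_k$, $Q\to p_k$, $q_k\to Q$, $Q\to s$ and
$s\to Q$.

For $g$-bridges, the state at a cut records the letter just before the
cut, or the fact that the cut is the first one or a left limit. This
is enough to check (L1) and the conditions on the first and last
letters. Every infinite factor contains an infinite monotone sequence.
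Hence (L2) holds iff every limit set contains a letter $k$ with
$kgk=k$, and we allow only such sets in limit transitions. In the
logic, (L2) says that every non-empty scattered set that lacks a
maximum or a minimum has such a letter in its convex hull. The other
conditions are first-order. \qed
\end{proof}

\subsection{Computation Steps}
\label{sec:steps}

Given an MSO sentence, the procedure is as follows.
\begin{enumerate}
\item Compute a morphism $h$ onto a finite algebra $M$, and a set $F$
  such that $h^{-1}(F)$ is the set of models, by (K3) and (K4).
\item Compute $\le_F$. One has $x\le_F y$ iff the subalgebra of
  $M\times M$ generated by $(x,y)$ and all pairs $(m,m)$ is disjoint
  from $F\times(M\setminus F)$.
\item If some shuffle inequality fails, report that no automaton
  exists.
\item Otherwise, build an automaton for $\bigcup_{m\in F}R_m$ with the
  trivial jump, and let it read each letter $a\in\Sigma$ as $h(a)$.
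\end{enumerate}

\subsection{Illustration}

Let $M=\{s,0\}$, where $h(w)=s$ if $w$ is scattered and $h(w)=0$
otherwise. The element $0$ is absorbing, and both elements are
scattered idempotents. A critical pair $(0,P)$ has $0\in P$, and gives
the trivial inequality $0\le0$. The only other critical pair is
$(s,\{s\})$, which gives $s\le0$. This holds for $F=\{0\}$ and fails
for $F=\{s\}$. We recover the result of~\cite{BBCR10} that the
non-scattered words form a rational language and the scattered words
do not.

In this example, every word over $\{s\}$ is an $s$-bridge. A reduction
may thus assign the value $s$ to a word whose product is $0$, whereas
the opposite error cannot occur.

\subsection{Proof of Correctness}
\label{sec:correctness}

We first show that the criterion is necessary.

\begin{lemma}\label{lem:necessary}
If $h$ is a morphism onto a finite algebra $M$ and $h^{-1}(F)$ is
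rational, then $\le_F$ is admissible.
\end{lemma}
\begin{proof}
Fix an automaton with $N$ states for $h^{-1}(F)$. Let $(g,P)$ be a
critical pair, with $P=\{k_1,\dots,k_r\}$, where $k=k_1$ satisfies
$kgk=k$. Choose words $u_0$ and $z_i$ with $h(u_0)=g$ and
$h(z_i)=k_i$, and define
\[
t_n=u_n^\zeta,\qquad
u_{n+1}=t_n\,z_1\,\underline{t_n}\,z_1\,t_n\,z_2\,t_n\cdots
z_r\,t_n\,t_n .
\]
All the words $u_n$ and $t_n$ have the image $g$. Call the copies of
$u_n$ that make up the displayed factors $t_n$ the \emph{children} of
$u_{n+1}$. The part of $u_{n+1}$ before a child has the image $g$, and
so does the part after it. The parts before and after the underlined
factor have the images $gk$ and $kg$.

We claim that for every path $\rho$ on $u_N$, some word with the image
$gkP^\eta kg$ carries a path with the same profile.

Start from $u_N$, and move to a child with a strictly smaller content
for as long as possible. Contents are non-empty, so there are fewer
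than $N$ moves. We stop at an occurrence of some $u_{n+1}$ that has
the same content $C$ as all its children. In this occurrence, each
displayed $t_n$ has the content $C$, the right limit set $C$ at its
first cut, and the left limit set $C$ at its last cut.

Put $y_1=z_1t_nz_1$, and $y_i=z_i$ for $i>1$, so that $h(y_i)=k_i$ for
all $i$. Each $y_i$ occurs between two copies of $t_n$. Hence $\rho$
provides a path on $y_i$ from a state $p_i$ to a state $q_i$ such that
$C\to p_i$ and $q_i\to C$ are transitions. Its content is included in
$C$, and equals $C$ for $i=1$. The cut between the last two copies of
$t_n$ carries a state $s\in C$ with $C\to s$ and $s\to C$. The
underlined factor has a profile $(p,C,q)$ with $p\to C$ and $C\to q$.

Consider $y=\{y_1,\dots,y_r\}^\eta$. Label each copy of $y_i$ by the
path above, the first and last cuts by $p$ and $q$, and all other cuts
by $s$. The copies of $y_1$ are dense, so every limit set that is not
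taken inside a single copy of some $y_i$ equals $C$. This labeling is
therefore a path with the profile $(p,C,q)$. By
Lemma~\ref{lem:replace}, we may replace the underlined factor of our
occurrence by $y$. This turns $u_N$ into a word with the image
$gkP^\eta kg$, and proves the claim.

Now suppose that $\pi(c[g])\in F$. Replace each $\Box$ in $c$ by
$u_N$, and each other letter by one of its preimages under $h$. The
resulting word has an accepting path. Applying the claim to each copy
of $u_N$, and then Lemma~\ref{lem:replace}, gives
$\pi(c[gkP^\eta kg])\in F$. Thus $g\le_F gkP^\eta kg$, and
compatibility yields
\[
g=g^\zeta\le_F(gkP^\eta kg)^\zeta=(P^\eta kgk)^\zeta
=(P^\eta k)^\zeta=P^\eta .
\]
The last equality holds because the word $(P^\eta k)^\zeta$ is itself
the shuffle of $P$. \qed
\end{proof}

For the converse, we bound the error made when a bridge is contracted.

\begin{lemma}\label{lem:bridge}
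Let $u$ be a $g$-bridge over a finite algebra.
\begin{enumerate}
\item[(a)] If $u$ is scattered, then $\pi(u)=g$.
\item[(b)] If $\le$ is an admissible preorder, then $g\le\pi(u)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For any $g$-linked word $u$, let $a(u)$ be its first letter and $b(u)$
its last letter, with the value $g$ when this letter does not exist.
Put $\alpha(u)=u$ if $u$ is a single letter, and
$\alpha(u)=a(u)\,g\,b(u)$ otherwise. In both cases,
\[
\alpha(u)\in K_g,\qquad \alpha(u)g=a(u)g,\qquad g\alpha(u)=gb(u).
\]
If $u$ is a bridge, then $\alpha(u)=g$. It is thus enough to show, for
all $g$-linked words, that $\alpha(u)=\pi(u)$ in the situation (a),
and that $\alpha(u)\le\pi(u)$ in the situation (b).

The counterexamples to either statement form an MSO-definable
language. By (K4), we only need to consider words built with the four
operations. Factors of $g$-linked words are $g$-linked, so we can
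argue by induction on the expression. Letters are immediate.

Let $u=u_1u_2$. By (L1) and the conventions on $a$ and $b$, we have
$\alpha(u_1)g=\alpha(u_1)$ or $g\alpha(u_2)=\alpha(u_2)$. Hence
\[
\alpha(u_1)\alpha(u_2)=\alpha(u_1)gg\alpha(u_2)=a(u_1)\,g\,b(u_2)
=\alpha(u),
\]
and the induction hypothesis applies.

Let $u=u_1^\omega$ and $x=\alpha(u_1)$. Since $u_1u_1$ is $g$-linked,
$x=xg$ or $x=gx$. In both cases $x^\omega=(xg)^\omega$, so that
\[
x^\omega=(xg\,g)^\omega=xg(gxg)^\omega=xg=\alpha(u),
\]
and the induction hypothesis applies again. The case
$u=u_1^{\omega^*}$ is symmetric. This proves (a), because the
expression of a scattered word contains no shuffle.

Finally, let $u=\{u_1,\dots,u_r\}^\eta$ and
$P=\{\alpha(u_1),\dots,\alpha(u_r)\}\subseteq K_g$. If some $u_i$ has
at least two letters, then $x=a(u_i)\,g\,b(u_i)$ belongs to $P$ and
satisfies $xgx=x$. Otherwise, $P$ contains such an element by (L2). So
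$(g,P)$ is critical, and $\alpha(u)=g\le P^\eta\le\pi(u)$. \qed
\end{proof}

It remains to show that every word has a short exact reduction. Given
a $\GJ$-class $J$, call a word \emph{$J$-smooth} if all its factors
with at least two letters have their product in $J$.

\begin{lemma}\label{lem:smooth}
For every jump, a $J$-smooth word $v$ has an exact reduction in four
steps to a letter that is equal to $\pi(v)$ or strictly $\GJ$-below
$J$.
\end{lemma}
\begin{proof}
If $v$ has no gap, one step suffices. Assume that it has one. By
Ramsey's theorem, a factor without a last position has a final segment
with the product $d^\omega$ for some idempotent $d\in J$, and
dually. Applying this on both sides of a gap gives the hypothesis of
Lemma~\ref{lem:green}, with $T=M$. Let $g$ be the scattered idempotent
of $J$. By that lemma, the product $x$ of a factor of $v$ satisfies
\begin{equation}\label{eq:ends}
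\begin{array}{ll}
xg=x&\quad\text{if the factor has no last position,}\\
gx=x&\quad\text{if it has no first position,}\\
x=g&\quad\text{if it has neither.}
\end{array}
\end{equation}

Partition $v$ into \emph{pieces}, two positions being in the same
piece iff no gap lies between them. Pieces have no gaps, consecutive
positions are in the same piece, and the cut between two consecutive
pieces is a gap. Write $v=v_1v_2v_3$, where $v_1$ is the first piece
and $v_3$ is the last piece, each being omitted if it does not exist.
The first step contracts every piece to its product. If $v_2$ is
empty, one more step finishes the reduction. Otherwise, $v_2$ has
neither a first nor a last position, so $\pi(v_2)=g$.

The product $k$ of a piece $p$ of $v_2$ belongs to $K_g$. To see this,
write $v_2=ypz$. Either $p$ has no first position, or $y$ is non-empty
and has no last position. The same holds dually on the right. By
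(\ref{eq:ends}), we get $g=\pi(y)\,gkg\,\pi(z)$, where empty factors
are omitted. Thus $gkg\in J$, and $gkg=g$ by Lemma~\ref{lem:green}.

Let $v_2'$ be the word obtained from $v_2$ by the first step. Choose a
maximal family of disjoint factors of $v_2'$ that are shuffles of sets
of letters. The second step contracts each of them to its product,
which is $g$ by (\ref{eq:ends}). The resulting word $u$ is over $K_g$
and has the product $g$. We check that it is a $g$-bridge.

Consider consecutive letters $k,l$ of $u$. If neither comes from a
shuffle, they come from consecutive pieces, and $kg=k$ by
(\ref{eq:ends}). Otherwise one of them is $g$. This proves (L1). Note
that $kg=k$ implies $kgk=kgkg=k$. So an infinite factor violating (L2)
contains no contracted shuffle and no two consecutive letters. It is
then a densely ordered factor of $v_2'$ that is disjoint from our
family. An open subinterval of it with a minimal set of letters is a
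shuffle, contradicting maximality. Finally, a first letter of $u$
comes from an initial segment of $v_2$, which has no first position,
so (\ref{eq:ends}) gives the required condition. The last letter is
treated dually.

The third step contracts $u$ to $g^\sharp$, and the fourth contracts
the remaining word, which has at most three letters. The result is
$\pi(v)$ if $g^\sharp=g$, and is strictly $\GJ$-below $g$
otherwise. \qed
\end{proof}

\begin{lemma}\label{lem:reduce}
For every jump, every word over $M$ has an exact reduction to a letter
in $5|M|$ steps.
\end{lemma}
\begin{proof}
For a possibly empty ideal $I$ of the semigroup $M$, call a word
\emph{$I$-reduced} if all its factors with at least two letters have
their product in $I$. All words are $M$-reduced, and only letters are
$\emptyset$-reduced. Let $J$ be a maximal $\GJ$-class of a non-empty
ideal $I$, so that $I'=I\setminus J$ is an ideal. It suffices to find
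an exact reduction in five steps from any $I$-reduced word $w$ to an
$I'$-reduced word.

Call an interval of $w$ smooth if its factor is $J$-smooth. Singletons
and subintervals of smooth intervals are smooth. By maximality of $J$,
every interval with a product in $J$ is smooth. Hence every interval
that is not smooth has its product in $I'$.

Declare positions $x\le y$ equivalent if $[x,y]$ is a finite union of
smooth intervals. The classes of this equivalence are intervals. Each
class can be partitioned into smooth intervals that are ordered like
an interval of $\mathbb Z$. For this, choose an increasing sequence
$(x_i)$, indexed by an interval of $\mathbb Z$, that is cofinal and
coinitial in the class. Split each $[x_i,x_{i+1})$ into finitely many
smooth intervals, and add the last point of the class if there is one.

Apply Lemma~\ref{lem:smooth} to all these smooth intervals in
parallel. Each class becomes a word without gaps, which the fifth step
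contracts. Every resulting letter either lies in $I'$ or is the
product of its class in $w$. Consider a factor of the resulting word
with at least two letters. If one of its letters is in $I'$, so is its
product. Otherwise, its product is that of an interval of $w$
containing two inequivalent positions. This interval is not smooth, so
the product is again in $I'$. \qed
\end{proof}

\begin{lemma}\label{lem:sufficient}
Let $h:\Sigma^\oplus\to M$ be a morphism to a finite algebra, and let
$F\subseteq M$ be upward closed for some admissible preorder. Then
$h^{-1}(F)$ is rational and $\SL$-definable.
\end{lemma}
\begin{proof}
Use the trivial jump. Exact reductions then preserve the product, so
$w\in R_{\pi(w)}$ by Lemma~\ref{lem:reduce}. If $w$ reduces to $v$,
then $\pi(v)\le\pi(w)$ by Lemma~\ref{lem:bridge}(b) and compatibility.
Thus $w\in R_m$ implies $m\le\pi(w)$. It follows that
$\pi^{-1}(F)=\bigcup_{m\in F}R_m$. Apply Lemma~\ref{lem:basic}, and
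read each letter $a\in\Sigma$ as $h(a)$. \qed
\end{proof}

Lemmas~\ref{lem:necessary} and~\ref{lem:sufficient} show that the
procedure of Section~\ref{sec:steps} is correct, which proves
Theorem~\ref{thm:main}.

\subsection{Complexity}

Once the algebra is given, the test of Steps~2 and~3 takes time
$2^{O(|M|)}$, which is polynomial in the size of the table of the
shuffle operation. Indeed, the shuffle of a subset of $M\times M$
depends only on its two projections. To close a set $R$ of pairs under
shuffles, it suffices to consider the sets $P_1,P_2\subseteq M$ such
that $R\cap(P_1\times P_2)$ projects onto both. We have not tried to
minimize the automaton built at Step~4.

\section{Universal Quantification}

\subsection{Quantification over Scattered Sets}

For a language $L$ over $\Sigma\times\{0,1\}$, let $\fsc L$ be the set
of words $w$ such that $(w,X)\in L$ for every scattered set $X$. The
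reason why this operation preserves the shuffle inequalities is that a
scattered set leaves whole intervals of a shuffle untouched, and the
inequalities can be applied inside these intervals.

\begin{theorem}\label{thm:forall}
If $L$ is a rational language of countable words, then so is $\fsc L$,
and an automaton for it can be computed.
\end{theorem}
\begin{proof}
By (K1), (K3) and Lemma~\ref{lem:necessary}, we have $L=h^{-1}(F)$ for
a morphism $h$ onto a finite algebra $M$ on which $\le_F$ is
admissible. For $w\in\Sigma^\oplus$, put
\[
h'(w)=\bigl(h(w,\emptyset),\;\{h(w,X)\mid X\text{ scattered}\}\bigr).
\]
A set of positions of $\prod_i w_i$ is scattered iff its trace on each
$w_i$ is scattered and the indices with a non-empty trace form a
scattered set. Hence, if $h'(w_i)=(m_i,T_i)$, then $h'(\prod_i w_i)$
has the first component $\pi(\prod_i m_i)$ and the second component
\begin{equation}\label{eq:power}
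\Bigl\{\pi\bigl(\textstyle\prod_i t_i\bigr)\Bigm|
t_i\in T_i\text{ for all $i$, and $t_i=m_i$ outside a scattered set}
\Bigr\}.
\end{equation}
This depends only on the values $h'(w_i)$. So the image $M'$ of $h'$
is a finite algebra, and $h'$ is a morphism. It recognizes $\fsc L$
with $F'=\{(m,T)\in M'\mid T\subseteq F\}$.

Let $(m,T)\preceq(m',T')$ mean that $m\le_F m'$ and that for each
$t'\in T'$ there is $t\in T$ with $t\le_F t'$. This preorder is
compatible by (\ref{eq:power}), and $F'$ is upward closed. By
Lemma~\ref{lem:sufficient}, it remains to prove
$G\preceq\mathcal P^\eta$ for every critical pair $(G,\mathcal P)$ of
$M'$.

The first components of $G$ and $\mathcal P$ form a critical pair
$(g,P)$ of $M$, so $g\le_F P^\eta$. Write the shuffle of $\mathcal P$
as $\prod_{i\in\mathbb Q}(m_i,T_i)$, and let $t'$ be in the second
component of its product. Then $t'=\pi(\prod_i t_i)$, where
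$t_i\in T_i$, and $t_i=m_i$ outside a scattered set
$Z\subseteq\mathbb Q$. The topological closure of $Z$ in $\mathbb Q$
is scattered by (S), so we may assume that $Z$ is closed. The maximal
intervals of $\mathbb Q$ disjoint from $Z$ are then open, and on each
of them the letters $t_i$ form the shuffle of $P$.

Form a word $U$ over $M'$ by keeping the letters $(m_i,T_i)$ for
$i\in Z$, and replacing each of these intervals by one new position
labeled by $G$. Between two new positions there is a point of $Z$, so
$U$ is scattered by (S). Between two points of $Z$ there is a new
position, because $Z$ is scattered. A first or last position of $U$
must be new. Hence $U$ is a $G$-bridge, and its product is $G$ by
Lemma~\ref{lem:bridge}(a).

Apply (\ref{eq:power}) to $U$, choosing $t_i$ at each $i\in Z$ and $g$
at each new position. This gives an element $t$ of the second
component of $G$. Replacing $g$ by $P^\eta$ at the new positions turns
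the product $t$ into $t'$. Thus $t\le_F t'$, as required.

An MSO sentence for $\fsc L$ can be computed by (K1), so
Theorem~\ref{thm:main} provides the automaton. \qed
\end{proof}

\subsection{The Logic of Automata}

\begin{theorem}\label{thm:logic}
A language of countable words is rational iff it is definable in
$\SL$. Both translations are effective.
\end{theorem}
\begin{proof}
A rational language is definable by (K1), (K3) and
Lemmas~\ref{lem:necessary} and~\ref{lem:sufficient}, and the sentence
is computed by Lemma~\ref{lem:basic}.

Conversely, we show by induction that the encodings of the models of a
formula form a rational language. For atoms and negated atoms, this
language is an intersection of finite unions of concatenations of
letters and languages of the form $\Gamma^\oplus$, so it is
rational. The same holds for the property of being a singleton and for
its negation. Conjunction, disjunction and existential quantifiers
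correspond to intersection, union and projection. The quantifier
$\fsc$ is handled by Theorem~\ref{thm:forall}. Finally,
$\forall x\,\varphi$ says that every scattered set either is not a
singleton or satisfies $\varphi$. Theorem~\ref{thm:main} makes the
translation effective. \qed
\end{proof}

For example, for any MSO sentence $\varphi$, an automaton can check
that all scattered subwords of its input satisfy $\varphi$. Having the
order type of $\mathbb Q$ is a first-order property, so
Theorem~\ref{thm:logic} also holds for words with the fixed domain
$\mathbb Q$.

\subsection{Other Universal Quantifiers}

Let $\mathcal C$ be any class of non-empty countable order types. Let
$\forall^{\mathcal C}L$ be the set of words $w$ such that $(w,X)\in L$
for every set $X$ whose order type is in $\mathcal C$. We say that
$\forall^{\mathcal C}$ \emph{preserves rationality} if
$\forall^{\mathcal C}L$ is rational for every alphabet $\Sigma$ and
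every rational language $L$ over $\Sigma\times\{0,1\}$.

\begin{theorem}\label{thm:dichotomy}
The quantifier $\forall^{\mathcal C}$ preserves rationality iff
$\mathcal C$ is MSO-definable among countable orderings and contains
only scattered orderings.
\end{theorem}
\begin{proof}
Suppose that both conditions hold. For scattered $X$, the statement
that the order type of $X$ is not in $\mathcal C$ can be written in
$\SL$, since all subsets of $X$ are scattered. A word $w$ is in
$\forall^{\mathcal C}L$ iff every scattered $X$ satisfies this
statement or $(w,X)\in L$. Theorem~\ref{thm:logic} applies.

Conversely, suppose that $\forall^{\mathcal C}$ preserves
rationality. Applied to the property that some position is not in $X$,
it yields the words whose domain is not in $\mathcal C$. By (K1),
$\mathcal C$ is MSO-definable.

Assume that $\mathcal C$ contains a non-scattered ordering $\beta$.
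Let $K$ be the set of words over $\{a,b\}$ that have no set $X$ with
order type in $\mathcal C$ whose $b$-labeled positions form a copy of
$\mathbb Q$. The last condition is first-order, so $K$ is
rational. Write $K=h^{-1}(F)$ with $h$ onto a finite algebra, and let
$T$ be the image of the scattered words containing both letters. Then
$T\subseteq F$, and Lemma~\ref{lem:green}, applied to the minimal
ideal of $T$, gives a scattered idempotent $g=h(z)$ where $z$ contains
both letters. The pair $(g,\{g\})$ is critical, so $\{z\}^\eta\in K$
by Lemma~\ref{lem:necessary}.

Now label a copy of $\mathbb Q$ in $\beta$ by $b$, and the rest of
$\beta$ by $a$. This word embeds into $\{z\}^\eta$: embed $\beta$ into
$\mathbb Q$, and pick a position with the right letter in each
selected copy of $z$. This contradicts $\{z\}^\eta\in K$. \qed
\end{proof}

\subsection{Complementation}

Let $\mathrm{FO}[\mathrm{finite},\mathrm{cut}]$ be first-order logic,
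with unrestricted negation, extended by quantifiers over finite sets
and over downward closed sets. Colcombet and
Sreejith~\cite{CS15,CS25} proved that a language is definable in this
logic iff it is MSO-definable and its syntactic monoid has the
following two properties. First, every scattered idempotent $g$
satisfies $\{g\}^\eta=g$. Second, if $\{g\}^\eta=g$ and $gkg=g$ for
all $k\in K$, then $(K\cup\{g\})^\eta=g$. Their monoids also contain
the image $1$ of the empty word.

\begin{theorem}\label{thm:complement}
A language of countable words and its complement are both rational iff
the language is definable in
$\mathrm{FO}[\mathrm{finite},\mathrm{cut}]$. It is decidable whether a
given automaton can be complemented over countable words.
\end{theorem}
\begin{proof}
Suppose that both languages are rational, and let $M$ be the image of
$\Sigma^\oplus$ in the syntactic monoid. Lemma~\ref{lem:necessary},
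applied to $F$ and to $M\setminus F$, gives
$g\le_F P^\eta\le_F g$ for every critical pair. As the monoid is
syntactic, $g=P^\eta$. Taking $P=\{g\}$ and $P=K\cup\{g\}$ gives the
two properties. The element $1$ needs no attention, since it can be
deleted from shuffles, and $g=1$ forces $K\subseteq\{1\}$.

For the converse, the logic is closed under negation, so it suffices
to translate its formulas, in negation normal form, into $\SL$. A set
is infinite iff it has a non-empty scattered subset that lacks a
maximum or a minimum, and the word ``scattered'' may be dropped from
this condition. Hence both finiteness and infiniteness are
expressible, which handles both quantifiers over finite sets. The
downward closed sets are the downward closures of arbitrary sets, and
also those of scattered sets, since each has a cofinal subset of type
at most $\omega$. This handles the other two quantifiers.

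Decidability follows from (K1) and Theorem~\ref{thm:main}. \qed
\end{proof}

\section{Separation}
\label{sec:separation}

When a formula has no equivalent automaton, one may look for an
automaton that accepts all its models and rejects a given set of
unwanted words. We say that $R$ \emph{separates} $L_1$ from $L_2$ if
$L_1\subseteq R$ and $R\cap L_2=\emptyset$.

\subsection{Construction}

We saturate a set of pairs, each formed by an element and a set of
elements. Place and Zeitoun used pairs of this kind for separation
problems on finite words~\cite{PZ14}.

Let $L_1=h^{-1}(F_1)$ and $L_2=h^{-1}(F_2)$ for a common morphism $h$
to a finite algebra $M$. The set
$N=M\times(2^M\setminus\{\emptyset\})$ is an algebra, where the
product of $\prod_i(m_i,E_i)$ is
\[
\Bigl(\pi\bigl(\textstyle\prod_i m_i\bigr),\;
\bigl\{\pi\bigl(\textstyle\prod_i s_i\bigr)\bigm| s_i\in E_i
\text{ for all }i\bigr\}\Bigr).
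\]
For a subalgebra $S$ of $N$ and a scattered idempotent $G=(g,E)$ of
$S$, put $G^\sharp=(g,E^\sharp)$, where $E^\sharp$ is the union of the
second components of the products of all $G$-bridges over $S$.

Let $S_0$ be the subalgebra generated by the pairs
$\iota(a)=(h(a),\{h(a)\})$ for $a\in\Sigma$. Let $S_{j+1}$ be
generated by $S_j$ and all the elements $G^\sharp$ computed in
$S_j$. This increasing sequence stabilizes, and from now on $S$
denotes its limit.

All of this is computable. Given an MSO-definable set of words over
$N$ and $s\in M$, the existence of a word in this set whose product
has $s$ in its second component is an MSO satisfiability question, in
which set variables encode the choices $s_i$. This gives the four
operations of $N$ and the sets $E^\sharp$, and (K4) gives the
generated subalgebras.

\begin{theorem}\label{thm:separation}
Some rational language separates $L_1$ from $L_2$ iff $S$ contains no
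pair $(m,E)$ with $m\in F_1$ and $E\cap F_2\neq\emptyset$. Hence
separability of MSO-definable languages of countable words by a
rational language is decidable, and a separating automaton can be
computed when one exists.
\end{theorem}

\subsection{Proof of Correctness}

We need two lemmas, one for each direction.

\begin{lemma}\label{lem:jump}
The map $G\mapsto G^\sharp$ is a jump of the algebra $S$.
\end{lemma}
\begin{proof}
We have $G^\sharp\in S$ by construction. Put $x=GG^\sharp G$. We show
that $G^\sharp=x^\zeta$. The first components agree. If the $U_i$ are
$G$-bridges, so is the word $\prod_{i\in\mathbb Z}GU_iG$. Hence the
second component of $x^\zeta$ is included in $E^\sharp$.

For the other inclusion, it suffices to put any $G$-bridge $U$ in this
form without changing its product. If $U$ has a first letter $k$, then
$k=Gk=G^{\omega^*}k$, so we may prefix $U$ with the word
$G^{\omega^*}$. Doing the same on the right, we may assume that $U$
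has neither a first nor a last position. By (L2), there is a cofinal
and coinitial $\mathbb Z$-sequence of positions whose letters $k_i$
satisfy $k_iGk_i=k_i$. Replace each of these letters by the word
$k_iGGGGk_i$. The result is $\prod_{i\in\mathbb Z}GU_iG$, where
$U_i=Gk_i\cdots k_{i+1}G$ is a $G$-bridge.

Thus $G^\sharp\le_\GJ x\le_\GJ G$ in $S$. If $G^\sharp\,\GJ\,G$, then
$x\,\GJ\,G$. Lemma~\ref{lem:green} then gives $x=G$, and so
$G^\sharp=G^\zeta=G$. \qed
\end{proof}

\begin{lemma}\label{lem:lift}
Let $\phi:A'\to A$ be a surjective morphism of finite algebras, and
let $g\in A$ be a scattered idempotent. There is a scattered
idempotent $g'\in\phi^{-1}(g)$ such that every $g$-bridge is the
letterwise image of a $g'$-bridge.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:green} to the minimal ideal of $T=\phi^{-1}(g)$.
We get a scattered idempotent $g'\in T$ with $g'Tg'=\{g'\}$. If
$\phi(x)\in K_g$, then $g'xg'\in T$, so $g'xg'=g'(g'xg')g'=g'$, that
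is, $x\in K_{g'}$.

For each $k\in K_g$, start with any preimage $x$. Replace $x$ by $g'x$
if $gk=k$, then by $xg'$ if $kg=k$, and then by $xg'x$ if $kgk=k$. The
result $k'$ is a preimage of $k$, and each of these three equalities
that holds for $k$ and $g$ also holds for $k'$ and $g'$. So
$k\mapsto k'$ maps $g$-bridges to $g'$-bridges. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:separation}]
Suppose that $S$ contains no such pair. Use the languages $R_{(m,E)}$
of Section~\ref{sec:rationality} for the algebra $S$ and the jump of
Lemma~\ref{lem:jump}. Let $R$ be the set of words $w$ whose letterwise
image $\iota(w)$ belongs to $R_{(m,E)}$ for some $(m,E)\in S$ with
$m\in F_1$. It is effectively rational by Lemma~\ref{lem:basic}.

The product of $\iota(w)$ is $(h(w),\{h(w)\})$. Exact reductions
preserve the first component of the product, so $L_1\subseteq R$ by
Lemma~\ref{lem:reduce}. Arbitrary reductions can only enlarge the
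second component. So $\iota(w)\in R_{(m,E)}$ implies $h(w)\in E$, and
our assumption gives $R\cap L_2=\emptyset$.

Conversely, let $R$ be a rational separator. Write $R=h'^{-1}(F')$,
where $h'$ is a morphism onto a finite algebra $M'$. By
Lemma~\ref{lem:necessary}, $\le_{F'}$ is admissible. Let $D$ be the
set of pairs $((m,E),x)\in N\times M'$ such that
\begin{itemize}
\item some word $u$ satisfies $h(u)=m$ and $h'(u)=x$, and
\item for each $s\in E$, some word $v$ satisfies $h(v)=s$ and
  $x\le_{F'}h'(v)$.
\end{itemize}
Concatenating such words shows that $D$ is a subalgebra. Its
projection to $N$ is therefore a subalgebra, and it contains $S_0$. We
show by induction that this projection contains every $S_j$.

Assume that it contains $S_j$, and let $G=(g,E)$ be a scattered
idempotent of $S_j$. Apply Lemma~\ref{lem:lift} to the projection of
$D\cap(S_j\times M')$ onto $S_j$, obtaining a scattered idempotent
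$(G,g')\in D$. Every $G$-bridge $U$ over $S_j$ lifts to a
$(G,g')$-bridge over $D$, whose product is some $(\pi(U),y)\in D$. The
projection of this lifted word to $M'$ is a $g'$-bridge, so
$g'\le_{F'}y$ by Lemma~\ref{lem:bridge}(b). Hence each $s\in E^\sharp$
equals $h(v)$ for some word $v$ with $g'\le_{F'}h'(v)$. Together with
$(G,g')\in D$, this gives $(G^\sharp,g')\in D$, and completes the
induction.

Finally, suppose that $(m,E)\in S$, $m\in F_1$ and $s\in E\cap F_2$.
The definition of $D$ provides words $u\in L_1$ and $v\in L_2$ with
$h'(u)\le_{F'}h'(v)$. Since $u\in R$, we get $v\in R$, a
contradiction. \qed
\end{proof}

\section{Conclusions}

Over countable linear orderings, the rational languages are the
MSO-definable languages that satisfy the shuffle inequalities, and
also those definable in $\SL$. The approach advocated in~\cite{BFV23},
which applies each quantifier directly to an automaton, is therefore
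possible on these orderings well beyond first-order logic, even though
complementation is not. Theorem~\ref{thm:dichotomy} gives its exact
limit for quantifiers restricted by order type.

Two questions remain. Our constructions are effective, but they go
through algebras and use the known translation for scattered words, so
they are not meant to be implemented as they stand. It would be useful
to have a direct construction for $\fsc$ and to know its cost in
states. Our proofs also use countability throughout, in particular
through the uniqueness of shuffles, and they say nothing about the
languages accepted over $\mathbb R$.

\end{document}
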